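# THE CRITICAL CONDITION NUMBER OF PARALLEL GAUSS ITERATION FOR POSITIVE DEFINITE SYSTEMS OF LARGE BANDWIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider Traub's Parallel Gauss iteration for a symmetric positive definite system of size $m$ and bandwidth $w$. We ask whether a bound on the condition number makes the number of sweeps independent of $m$. For tridiagonal matrices it does. For pentadiagonal matrices it need not.

For large $w$ the critical condition number is
$$1+\frac{2\pi^2/3+o(1)}{\ln w}.$$
With any smaller constant in place of $2\pi^2/3$, the factorization and both substitutions converge at a rate independent of $m$ and $w$, provided the factorization is started close to its solution or by a bounded number of continuation sweeps. With any larger constant, none of the three iterations converges uniformly in $m$.

Optimal relaxation raises the constant to $\pi^2$. For polynomial acceleration of the substitutions it is $2\pi^2$. When the unrelaxed factorization is started from the matrix itself, we determine only the order $1+\Theta(1/\ln w)$ of the threshold, and we show that division by zero can occur at condition numbers of this order.

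## TABLE OF CONTENTS

1. Introduction
2. Parallel LR and Parallel Gauss for Band Matrices
3. Analysis of the Triangular Factors
4. Analysis of the Parallel Algorithms
5. Lower Bounds from a Model Problem
6. Comparison of Parallel Algorithms
7. Examples with Small Bandwidth

## 1. INTRODUCTION

We consider the iterative solution of a positive definite band system $Au=v$ on a parallel computer. Traub [73] replaced each of the three recurrences of tridiagonal Gaussian elimination by an iteration which updates all components at once. He called the factorization stage Parallel LR and the whole method Parallel Gauss. Under a diagonal dominance condition, he proved that the number of sweeps does not depend on the size $m$.

The same construction applies to any bandwidth $w$. For a positive definite matrix, elimination needs no pivoting, and a bound on the condition number bounds the condition of both factors. It is therefore natural to ask whether good conditioning can replace diagonal dominance in Traub's theorem, and how good it must be.

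Heller, Stevenson and Traub [76] accelerated the tridiagonal iteration, again under dominance conditions. Closely related sweeps are now used for incomplete factorizations (Chow and Patel [15]; Boffi, Lu and Pavarino [21]) and for triangular systems (Anzt, Chow and Dongarra [15]). Their general convergence theory rests on nilpotent iteration matrices and finite termination, which give no bound independent of $m$. Large transient growth of the error is well known in practice; see Dargaville and Pain [26], who also study polynomial acceleration. We know of no earlier threshold in terms of the condition number of $A$.

The logarithm in our answer has a known source. Discarding one triangle of a matrix can increase its norm by a factor asymptotic to $\pi^{-1}\ln m$ (Angelos, Cowen and Narayan [92]). Logarithms of this kind occur in the analysis of SOR (Oswald [94]) and in perturbation bounds for the Cholesky factor (Drmač, Omladič and Veselić [94]; Edelman and Mascarenhas [95]). We need a sharp description of the factor when its distance from the identity is of order one, and we must control the nonlinear iteration in that range.

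The results are as follows. Write the bound on the condition number as $1+c/\ln w$, with $c$ fixed and $w$ large, and put $\gamma=c/2\pi$.

The algorithms are defined in Section 2. In Section 3 we show that the unit triangular factor is close to an orthogonal matrix whose angles of rotation are at most $\gamma$. In Section 4 we prove that, for $\gamma<\pi/3$ and a suitable start, all three iterations converge with any factor between $2\sin(\gamma/2)$ and $1$. A suitable start can be produced from the identity by a number of sweeps independent of $m$ and $w$.

Section 5 gives a model problem on which the angle $\gamma$ is attained. On it all three iterations lose uniformity as $\gamma$ passes $\pi/3$. In Section 6 we show that relaxation moves the critical angle to $\pi/2$, and that polynomial acceleration of the substitutions moves it to $\pi$. Section 7 treats $w=1$ and $w=2$.

One constant is left undetermined. If the unrelaxed factorization is started from $A$ itself, we prove uniform convergence for $\gamma<1/4$ and exhibit division by zero for $\gamma>1+\sqrt2$. We do not locate the threshold for this start between these values.

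## 2. PARALLEL LR AND PARALLEL GAUSS FOR BAND MATRICES

Arithmetic is exact, and $\|\cdot\|$ denotes the Euclidean or spectral norm. For a square matrix $Z$ write
$$Z=Z_L+Z_D+Z_R$$
for its strictly lower, diagonal and strictly upper parts. Let $\mathcal B$ be the space of real symmetric $(m,m)$ matrices of bandwidth $w$, that is, with zero $(j,k)$ element whenever $|j-k|>w$.

Let $A\in\mathcal B$ be positive definite with condition number at most $\kappa$. After multiplication by a scalar we have
$$A=I+B,\qquad \|B\|\le\eta=\frac{\kappa-1}{\kappa+1}. \tag{2.1}$$
Let $A=LR$, where $L$ is lower triangular and $R=I+E$ is unit upper triangular. Both factors lie in the band. With $D=L_D$ we have $L=R^TD$. The reciprocal of a pivot is a diagonal element of the inverse of a leading submatrix. From this and $A=R^TDR$,
$$\|D-I\|\le\eta,\qquad \|L\|\le1+\eta,\qquad \|R\|,\ \|R^{-1}\|\le\sqrt\kappa. \tag{2.2}$$

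Store the factors in the single matrix $S=S(A)=E^TD+D+DE$. Then
$$S=A-S_LS_D^{-1}S_R. \tag{2.3}$$
Any solution $X$ of (2.3) gives $A=(X_L+X_D)(I+X_D^{-1}X_R)$. Since the LR decomposition is unique, $S$ is the only solution.

We include a relaxation parameter $\omega>0$. Define
$$\Phi_A(X)=(1-\omega)X+\omega\,(A-X_LX_D^{-1}X_R).$$
This belongs to $\mathcal B$ whenever $X\in\mathcal B$ and $X_D$ is nonsingular.

**Parallel LR**

Choose $X^{(0)}\in\mathcal B$ and compute
$$X^{(n)}=\Phi_A(X^{(n-1)}),\qquad n=1,\dots,M. \tag{2.4}$$

**Parallel Gauss**

Perform (2.4), and set
$$\hat D=X^{(M)}_D,\qquad \hat L=\hat D+X^{(M)}_L,\qquad \hat R=I+\hat D^{-1}X^{(M)}_R.$$
Then perform the two substitutions
$$f^{(n)}=f^{(n-1)}+\omega\hat D^{-1}(v-\hat Lf^{(n-1)}),\qquad n=1,\dots,N, \tag{2.5}$$
$$u^{(n)}=u^{(n-1)}+\omega(f^{(N)}-\hat Ru^{(n-1)}),\qquad n=1,\dots,P. \tag{2.6}$$

Suppose that $w=\omega=1$, that $A_D=I$, and that $X^{(0)}$ agrees with $A$ off the diagonal. Then $E^{(n)}=(X_D^{(n)})^{-1}X_R^{(n)}$ satisfies $(I-A_LE^{(n-1)})E^{(n)}=A_R$, and (2.4)–(2.6) are equations (2.18)–(2.20) of Traub [73]. In general one sweep takes time $O(1+\ln w)$ on $O(mw^2)$ processors.

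We distinguish three ways of starting (2.4).

1. The *plain start* is $X^{(0)}=A$.
2. A *warm start* is any $X^{(0)}$ sufficiently close to $S$. This is the situation Traub had in view for a succession of nearby systems.
3. The *ramp start* of length $K$ is
$$X^{(0)}=\Phi_{A_K}\circ\cdots\circ\Phi_{A_1}(I),\qquad A_n=I+\frac nK B.$$
It costs $K$ sweeps. For $K=\omega=1$ it is the plain start.

For $\gamma>0$, let $\mathcal A(w,\gamma)$ be the class of real symmetric matrices, of all sizes and of bandwidth $w$, for which
$$\|A-I\|\le\eta=\frac{\pi\gamma}{\ln w}. \tag{2.7}$$
This corresponds to $\kappa=1+(2\pi\gamma+o(1))/\ln w$. Put
$$\rho=|1-\omega e^{i\gamma}|.$$
Whenever this class is used, $\gamma$ is fixed and $w$ is large enough that $w\ge3$ and $\eta\le1/4$. Constants implied by $O(\cdot)$ may depend on $\gamma$, $\omega$ and the rate $q$ of Section 4. They never depend on $m$, $w$ or $A$.

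## 3. ANALYSIS OF THE TRIANGULAR FACTORS

We first record a bound for triangular truncation within a band. The argument is the classical one of Landau [1913]. Let
$$\tau_w=\sum_{j=0}^{w-1}\binom{2j}{j}^2 16^{-j}.$$
For $j\ge1$ the $j$th term is at most $1/(\pi j)$, and it is asymptotic to this quantity. Hence
$$1\le\tau_w\le\frac{\ln w}{\pi}+2,\qquad \tau_w\sim\frac{\ln w}{\pi}. \tag{3.1}$$

**THEOREM 3.1.** Let $z_{jk}=0$ for $j-k>w$. Then
$$\|Z_L\|\le\tau_w\|Z\|. \tag{3.2}$$
Let $g(\theta)=\sum_{|j|\le w}g_je^{ij\theta}$ and $g_+(z)=\sum_{j\ge1}g_jz^j$. Then
$$\max_{|z|\le1}|g_+(z)|\le\tau_w\max_\theta|g(\theta)|. \tag{3.3}$$

**PROOF.** Let $\chi$ be the Taylor polynomial of degree $w-1$ of $(1-z)^{-1/2}$, and let $\phi=z\chi^2$. Then $\phi$ equals $z+\dots+z^w$ plus terms of higher degree. By Parseval's identity, the mean of $|\phi|$ on the unit circle is $\tau_w$. With $\Lambda_\theta=\operatorname{diag}(e^{ij\theta})$,
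$$Z_L=\frac1{2\pi}\int_0^{2\pi}\phi(e^{i\theta})\,\Lambda_\theta^*Z\Lambda_\theta\,d\theta,$$
which gives (3.2). On the unit circle $g_+$ is the convolution of $g$ with $\phi$, which gives (3.3). ∎

The next theorem is the source of all three critical angles.

**THEOREM 3.2.** Let $0<\gamma\le\pi$ and $A\in\mathcal A(w,\gamma)$. Then there is an orthogonal matrix $Q$, with all its eigenvalues on the arc
$$\Gamma=\{e^{iy}:|y|\le\gamma\},$$
such that $\|R-Q\|=O(\eta)$. In particular,
$$\|I-\omega R\|\le\rho+O(\eta). \tag{3.4}$$

**PROOF.** For $0\le t\le1$ let $I+tB=U^TU$ be the Cholesky decomposition. The upper triangular matrix $U=U(t)$ is smooth in $t$ and lies in the band, and $\|U\|^2\le1+\eta$. Let $Y=\dot UU^{-1}$. Differentiating the decomposition gives
$$Y+Y^T=G,\qquad G=U^{-T}BU^{-1},\qquad \|G\|\le\frac{\eta}{1-\eta}.$$
Since $Y$ is upper triangular,
$$Y=\tfrac12G+\tfrac12(G_R-G_L). \tag{3.5}$$

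From $U^{-1}=(I+tB)^{-1}U^T$ we obtain
$$G=\sum_{j\ge1}j(-t)^{j-1}\,UB^jU^T.$$
The $j$th term vanishes below its $(j+1)w$-th subdiagonal. By (3.1), $\eta\tau_{(j+1)w}\le\gamma+(j+2)\eta$. Therefore (3.2) gives
$$\|G_L\|\le(1+\eta)\sum_{j\ge1}j\eta^{j-1}\bigl(\gamma+(j+2)\eta\bigr)\le\gamma+c'\eta,$$
where $c'$ depends only on $\gamma$. Put
$$\Omega=\frac{\gamma}{\gamma+c'\eta}\cdot\frac{G_R-G_L}{2}.$$
This matrix is skew-symmetric and $\|\Omega\|\le\gamma$. By (3.5), $\|Y-\Omega\|=O(\eta)$.

Define the orthogonal matrix $Q(t)$ by $\dot Q=\Omega Q$, $Q(0)=I$. Then
$$\frac d{dt}(Q^TU)=Q^T(Y-\Omega)U,$$
so that $\|U(1)-Q(1)\|=O(\eta)$. Since $U(1)=D^{1/2}R$, (2.2) gives $\|R-Q(1)\|=O(\eta)$.

Suppose $Q(1)x=e^{iy}x$, where $\|x\|=1$ and $|y|\le\pi$. The path $Q(t)x$ lies on the unit sphere of $\mathbb C^m=\mathbb R^{2m}$ and has length at most $\gamma$. The spherical distance between its ends is $|y|$. Hence $|y|\le\gamma$, and we may take $Q=Q(1)$. As $Q$ is normal, $\|I-\omega Q\|\le\rho$, and (3.4) follows. ∎

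**COMMENT.** For $\omega=1$ we obtain $\|E\|\le2\sin(\gamma/2)+O(\eta)$. The leading term reaches unity at $\gamma=\pi/3$.

## 4. ANALYSIS OF THE PARALLEL ALGORITHMS

Inequality (3.4) controls the substitutions. Parallel LR is harder, because every sweep takes triangular parts and may thereby lose a factor of order $\ln w$. We avoid this loss by measuring the error modulo upper triangular matrices, in a Schatten norm whose exponent is a small multiple of $\ln w$. Exponential weights remove the dependence on $m$. Quotients by triangular matrices are familiar from Arveson [75], and exponential weights are a standard device in decay estimates.

Let $\|Z\|_p$ be the $\ell^p$ norm of the singular values of $Z$. We use Macaev's theorem (Gohberg and Krein [70, Chapter III]): there is an absolute constant $c_0\ge1$ such that, for matrices of any size,
$$\|Z_L\|_p\le c_0\,p\,\|Z\|_p,\qquad 2\le p<\infty. \tag{4.1}$$

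Write $Z\equiv Z'$ if $Z-Z'$ is strictly upper triangular. Let $W$ range over the $m$ matrices
$$W=\operatorname{diag}\bigl(e^{-|j-h|/w^2}\bigr)_{j=1}^m,\qquad h=1,\dots,m.$$
For $\Delta\in\mathcal B$ define
$$\nu(\Delta)=p\,\max_W\ \min\{\|Z\|_p: Z\equiv W\Delta\}.$$

Suppose $Y'$ is obtained from a matrix $Y$ by keeping at most $w$ diagonals, all within distance $w$ of the main diagonal. Then
$$\|WY'W^{-1}-Y'\|\le2\|Y\|,\qquad \|WY'W^{-1}-Y'\|_p\le2\|Y\|_p. \tag{4.2}$$
Indeed, a single diagonal of $Y$ is an average of unimodular multiples of $\Lambda_\theta^*Y\Lambda_\theta$, so its norm is at most that of $Y$. In (4.2) its elements are multiplied by numbers of modulus at most $e^{1/w}-1\le2/w$.

**THEOREM 4.1.** Let $w\ge3$, $p\ge2$, $c_1=4c_0$ and $\Delta\in\mathcal B$. Then
$$\nu(\Delta)\le p\,w^{3/p}\|\Delta\|. \tag{4.3}$$
If $\Delta_*$ is any of $\Delta_L,\Delta_D,\Delta_R$, then for every $W$,
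$$\|W\Delta_*\|_p\le c_1\nu(\Delta),\qquad \|\Delta_*\|\le c_1\nu(\Delta). \tag{4.4}$$
In particular, $\nu$ is a norm on $\mathcal B$.

**PROOF.** For (4.3), take $Z=W\Delta$ and use $\|W\|_p^p\le1+2w^2\le w^3$.

Now let $Z$ attain the minimum for a given $W$. Then $W\Delta_L=Z_L$ and $W\Delta_D=Z_D$. By (4.1),
$$\|W\Delta_L\|_p\le c_0\nu(\Delta),\qquad \|W\Delta_D\|_p\le\nu(\Delta).$$
Applying (4.2) to $Y=Y'=\Delta_RW=(W\Delta_L)^T$ gives $\|W\Delta_R\|_p\le3c_0\nu(\Delta)$.

Varying $h$ gives $\|\Delta_D\|\le\nu(\Delta)$. To bound $\Delta_L$, divide its rows into consecutive groups of $w$, the last possibly shorter. If $h$ belongs to a group, the weights on that group exceed $1/2$. Each group therefore has norm at most $2c_0\nu(\Delta)$. The odd-numbered groups occupy disjoint sets of columns, and so do the even-numbered groups. Hence $\|\Delta_R\|=\|\Delta_L\|\le4c_0\nu(\Delta)$. ∎

In Theorems 4.2–4.4 we assume
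$$0<\gamma<\pi/2,\qquad \rho<q<1. \tag{4.5}$$
This implies $\omega<2$. The positive constants $\alpha,\delta_0,\delta,w_0,M_0,C$ in these theorems depend only on $\gamma,\omega,q$.

**THEOREM 4.2.** Let (4.5) hold. There are $\alpha$, $w_0$ and $\delta_0\le1/(4c_1)$ with the following property. Let
$$w\ge w_0,\quad p=\alpha\ln w,\quad A\in\mathcal A(w,\gamma),\quad X\in\mathcal B,\quad \nu(X-S)\le\delta_0.$$
Then the diagonal elements of $X$ are at least $1/2$, and
$$\|X_D^{-1}X_R-E\|\le8c_1\,\nu(X-S), \tag{4.6}$$
$$\nu(\Phi_A(X)-S)\le q\,\nu(X-S). \tag{4.7}$$

**PROOF.** Put $\Delta=X-S$, $\hat E=X_D^{-1}X_R$ and $V=\hat E-E$. The bound on the diagonal follows from (2.2) and (4.4). We have
$$V=X_D^{-1}(\Delta_R-\Delta_DE),\qquad \|E\|\le3.$$
Thus (4.4) gives (4.6), and also
$$\|WV\|_p\le8c_1\nu(\Delta). \tag{4.8}$$
By (2.3), the new error is
$$\Delta^+=\Phi_A(X)-S=(1-\omega)\Delta-\omega\Delta_L\hat E-\omega S_LV. \tag{4.9}$$

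Fix $W$, and choose $Z\equiv W\Delta$ with $p\|Z\|_p\le\nu(\Delta)$. The matrix $Z-W\Delta_L$ is upper triangular, and $\hat E$ is strictly upper triangular. Hence
$$W\Delta_L\hat E\equiv Z\hat E.$$

For the last term of (4.9), observe that $L=AR^{-1}=R^{-1}+BR^{-1}$. Thus $S_L$ is the strictly lower part of $BR^{-1}$, a matrix of norm at most $2\eta$. Put
$$H=BR^{-1}+(WS_LW^{-1}-S_L).$$
By (4.2), $\|H\|\le6\eta$. The matrix $H-WS_LW^{-1}$ is upper triangular, and $WV$ is strictly upper triangular. Hence
$$WS_LV\equiv HWV.$$

Substituting in (4.9),
$$W\Delta^+\equiv Z(I-\omega R-\omega V)-\omega HWV.$$
Now use (3.4), (4.6), (4.8), $\omega<2$ and $p\eta=\pi\gamma\alpha$. Taking the maximum over $W$, we obtain
$$\nu(\Delta^+)\le\bigl(\rho+O(\eta)+16c_1\delta_0+96c_1\pi\gamma\alpha\bigr)\,\nu(\Delta).$$
Choose $\delta_0$ and $\alpha$ so that each of the last two terms is at most $(q-\rho)/3$. Then choose $w_0$ so that the $O(\eta)$ term is at most $(q-\rho)/3$ and $p\ge2$. ∎

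The next theorem covers warm starts and ramp starts together. It also shows that one sweep per system suffices to follow a slowly changing sequence of systems.

**THEOREM 4.3.** Let (4.5) hold and $w\ge w_0$. There is $\delta$ with the following property. Let $K\ge0$, and let $A_0,\dots,A_K=A$ be members of $\mathcal A(w,\gamma)$ of the same size. Let $X\in\mathcal B$, and suppose
$$\|X-S(A_0)\|\le\frac\delta{\ln w},\qquad \|A_n-A_{n-1}\|\le\frac\delta{\ln w},\quad n=1,\dots,K.$$
Then $X^{(0)}=\Phi_{A_K}\circ\cdots\circ\Phi_{A_1}(X)$ and all subsequent Parallel LR iterates are well-defined, and
$$\nu(X^{(n)}-S)\le\delta_0q^n,\qquad \|X^{(n)}-S\|\le q^n. \tag{4.10}$$
In particular, (4.10) holds for every start within $\delta/\ln w$ of $S$, and for every ramp start of length $K\ge\pi\gamma/\delta$.

**PROOF.** By (4.3), $\nu(\Delta)\le\alpha e^{3/\alpha}(\ln w)\|\Delta\|$. Choose $\delta$ so that
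$$\alpha e^{3/\alpha}\delta\le\delta_0\min\{q,(1-q)^2/2\}.$$
We have $\Phi_{A_n}=\Phi_{A_{n-1}}+\omega(A_n-A_{n-1})$. By (4.7), $\Phi_{A_n}$ maps the closed $\nu$-ball of radius $(1-q)\delta_0$ about $S(A_{n-1})$ continuously into itself. Brouwer's theorem gives a fixed point in this ball. By uniqueness in (2.3), that point is $S(A_n)$. Hence
$$\nu\bigl(S(A_n)-S(A_{n-1})\bigr)\le(1-q)\delta_0.$$

A matrix within $\nu$-distance $q\delta_0$ of $S(A_{n-1})$ is therefore within $\delta_0$ of $S(A_n)$. Its image under $\Phi_{A_n}$ is within $q\delta_0$ of $S(A_n)$. Since $\nu(X-S(A_0))\le q\delta_0$, induction gives $\nu(X^{(0)}-S)\le q\delta_0$. The first inequality of (4.10) now follows from (4.7). The second follows from (4.4) and $3c_1\delta_0\le1$.

For a warm start take $K=0$. For the ramp start take $X=A_0=I$, and note that $\|A_n-A_{n-1}\|\le\pi\gamma/(K\ln w)$. ∎

**THEOREM 4.4.** Let (4.5) hold. There are $w_0,M_0,C$ such that, if $w\ge w_0$, $A\in\mathcal A(w,\gamma)$, $X^{(0)}$ is as in Theorem 4.3, $M\ge M_0$ and $f^{(0)}=u^{(0)}=0$, then
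$$\|u^{(P)}-A^{-1}v\|\le C\,(q^M+q^N+q^P)\,\|v\|.$$

**PROOF.** By (4.4), (4.6) and (4.10), the matrices $\hat D,\hat L,\hat R$ are within $O(q^M)$ of $D,L,R$. Also $D^{-1}L=D^{-1}R^TD$ is within $O(\eta)$ of $R^T$. By (3.4), we can enlarge $w_0$ and choose $M_0$ so that
$$\|I-\omega\hat D^{-1}\hat L\|\le q,\qquad \|I-\omega\hat R\|\le q.$$
These inequalities imply that $\hat L^{-1}$ and $\hat R^{-1}$ have norms $O(1)$. They also give
$$\|f^{(N)}-\hat L^{-1}v\|=O(q^N)\|v\|,\qquad \|u^{(P)}-\hat R^{-1}f^{(N)}\|=O(q^P)\|v\|.$$
Finally, $\|\hat R^{-1}\hat L^{-1}-A^{-1}\|=O(q^M)$. Adding the three errors proves the theorem. ∎

For the plain start we have a smaller range, but the bound is explicit for every $w$. As in Traub's analysis, it is governed by a zero of a quadratic.

**THEOREM 4.5.** Let $w\ge1$ and $\omega=1$. Let $A\in\mathcal B$ satisfy (2.1), where
$$1<\kappa^2<1+1/\tau_w.$$
Let $a$ be the smaller zero of $(1+\tau_w)x^2-(1+\eta)x+\eta$, and let
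$$q_0=\tau_w\bigl((1-a)^{-2}-1\bigr).$$
Then $q_0<1$, Parallel LR with the plain start is well-defined, and
$$\|X^{(n)}-S\|\le2q_0^{\,n+1},\qquad \|E\|\le q_0/2.$$

**PROOF.** The discriminant is $(1-\eta)^2-4\eta\tau_w$. It is positive because $\kappa^2-1=4\eta/(1-\eta)^2$. The quadratic is positive at $0$ and $1$ and has its vertex between them, so both zeros lie in $(0,1)$. They are the fixed points of the strictly convex function
$$g(x)=\eta+\frac{\tau_wx^2}{1-x}.$$
Hence $q_0=g'(a)<1$.

Consider the convex set of real matrices $Z$ with $\|Z\|\le a$ and $z_{jk}=0$ for $j-k>w$. On it define
$$\Psi(Z)=B-Z(I+Z_D)^{-1}(Z_L)^T.$$
The image has the required zeros, and (3.2) gives $\|\Psi(Z)\|\le g(a)=a$. By the product rule, the derivative of $\Psi$ has norm at most
$$\frac{2\tau_wa}{1-a}+\frac{\tau_wa^2}{(1-a)^2}=q_0.$$
Thus $\Psi$ has a fixed point $Z_*$, and $\|\Psi^{n+1}(0)-Z_*\|\le aq_0^{n+1}$.

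Put $X(Z)=I+Z_L+Z_D+(Z_L)^T$. Then $\Phi_A(X(Z))\equiv I+\Psi(Z)$, so by symmetry $\Phi_A(X(Z))=X(\Psi(Z))$. It follows that $X^{(n)}=X(\Psi^{n+1}(0))$ and $S=X(Z_*)$. By (3.2),
$$\|E\|\le\frac{\tau_wa}{1-a}\le\frac{q_0}2,\qquad \|X^{(n)}-S\|\le3\tau_wa\,q_0^{n+1}\le2q_0^{n+1}.\qquad ∎$$

**COMMENT.** For fixed $\gamma<1/4$ and large $w$, this theorem applies to $\mathcal A(w,\gamma)$, and $q_0\to1-\sqrt{1-4\gamma}$.

## 5. LOWER BOUNDS FROM A MODEL PROBLEM

Let $\gamma>0$, $s=\lfloor w/2\rfloor$ and $\zeta=e^{i\pi/4}$. Define
$$\beta(z)=\frac2\pi\sum_{\substack{1\le j\le s\\ j\text{ odd}}}(-1)^{(j-1)/2}\Bigl(\frac1j-\frac1{s+1}\Bigr)z^{2j},\qquad b(\theta)=2\operatorname{Re}\beta(e^{i\theta}).$$
Thus $b(\theta)$ is a Fejér mean of the square wave $\operatorname{sign}\cos x$, evaluated at $x=2\theta$. Hence $|b|\le1$. Since $\zeta^{2j}=i(-1)^{(j-1)/2}$ for odd $j$, the number $\beta(\zeta)$ is purely imaginary, and
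$$b(\pi/4)=0,\qquad \eta\beta(\zeta)=i\gamma+O(\eta). \tag{5.1}$$

By the Fejér–Riesz theorem,
$$1+\eta b(\theta)=d\,|r(e^{i\theta})|^2.$$
Here $d>0$, and $r$ is an even real polynomial of degree at most $w$, with $r(0)=1$ and no zeros in $|z|\le1$. Take $\ln r(0)=0$. Comparing Fourier coefficients of the logarithms gives
$$\ln r=\eta\beta+\sum_{k\ge2}\frac{(-1)^{k-1}}k\,\eta^k(b^k)_+.$$
By (3.1) and (3.3), the sum is bounded by $\sum_{k\ge2}\eta^k\tau_{kw}=O(\eta)$. Therefore
$$\ln r(\zeta)=i\gamma+O(\eta). \tag{5.2}$$
Put $\lambda=1-\omega r(\zeta)$. Then $|\lambda|=\rho+O(\eta)$.

Let $J$ be the $(m,m)$ matrix with ones on the first superdiagonal and zeros elsewhere. Our model problem is
$$A_{w,m}=d\;r(J)^Tr(J).$$
Its factors are $R=r(J)$ and $D=dI$. A section of a Toeplitz matrix has norm at most the maximum modulus of its symbol. Applying this to $r$ and $1/r$ shows that the eigenvalues of $A_{w,m}$ lie in $[1-\eta,1+\eta]$. Thus $A_{w,m}\in\mathcal A(w,\gamma)$.

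With exact factors, the two substitutions have iteration matrices $(I-\omega R)^T$ and $I-\omega R$. We test them on the usual approximate eigenvectors of a Toeplitz matrix (compare Reichel and Trefethen [92]).

**THEOREM 5.1.** Let $\psi$ be a polynomial of degree at most $n$, and let $nw\le m$. Then for the model problem,
$$\|\psi(R)\|\ge\Bigl(1-\frac{nw}m\Bigr)^{1/2}\max_{|z|\le1}|\psi(r(z))|. \tag{5.3}$$
In particular,
$$\|(I-\omega R)^n\|\ge|\lambda|^n/\sqrt2,\qquad n\le m/(2w). \tag{5.4}$$

**PROOF.** The maximum is attained at a point with $|z|=1$. Let $x_j=z^j$. The polynomial $\psi\circ r$ has degree at most $nw$, so $(\psi(R)x)_j=\psi(r(z))x_j$ for $j\le m-nw$. ∎

Thus, when $|\lambda|>1$, the substitution errors can grow exponentially for $m/(2w)$ sweeps. The same number $\lambda$ governs the factorization.

**THEOREM 5.2.** Fix $w,\gamma,\omega$ with $|\lambda|>1$. Then there is $\epsilon>0$ with the following property. For every $\delta>0$ and every $n_0$ there is $n\ge n_0$ such that, for all large $m$, some start with $\|X^{(0)}-S\|\le\delta$ makes Parallel LR on $A_{w,m}$ either divide by zero or satisfy
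$$\|X^{(n)}-S\|\ge\epsilon.$$

**PROOF.** We first work with doubly infinite matrices. Let $T$ and $E_\infty$ be the Toeplitz matrices with symbols $1+\eta b$ and $r-1$, the latter being upper triangular. Let $\mathcal P$ be the finite-dimensional space of real symmetric matrices of bandwidth $w$ with $x_{j+4,k+4}=x_{jk}$. On $\mathcal P$, the map $\Phi_T$ is smooth near its fixed point $S_\infty=d(I+E_\infty+E_\infty^T)$.

Let $\mathcal P'$ consist of those $\Delta\in\mathcal P$ which vanish wherever $j-k$ is even. Such a $\Delta$ has zero diagonal, so the derivative of $\Phi_T$ at $S_\infty$ takes it to
$$\Phi'\Delta=(1-\omega)\Delta-\omega\bigl(\Delta_LE_\infty+(\Delta_LE_\infty)^T\bigr).$$
Since $r$ is even, $\mathcal P'$ is invariant under $\Phi'$.

For any band matrix $Y$ with period four, define
$$F(Y)=\sum_{j=1}^4\sum_k y_{jk}\,\zeta^{j+k}.$$
The summand is unchanged when both indices increase by four. Hence $F(Y^T)=F(Y)$. Also $F(YE_\infty)=(r(\zeta)-1)F(Y)$. For $\Delta\in\mathcal P'$ we have $F(\Delta)=2F(\Delta_L)$, and therefore
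$$F(\Phi'\Delta)=\lambda F(\Delta).$$
The functional $F$ is not zero on $\mathcal P'$: ones at $(1,2)$, $(2,1)$ and their translates give $2\zeta^3$. Thus $\lambda$ is an eigenvalue of $\Phi'$.

A fixed point of a smooth finite-dimensional map is unstable if the derivative has an eigenvalue outside the unit circle. Measure distance in $\mathcal P$ by the largest element in modulus. Then there is $0<\epsilon<d/2$ such that some orbits starting arbitrarily near $S_\infty$ reach distance at least $\epsilon$. By continuity, the first time $n$ at which they do so tends to infinity as the start tends to $S_\infty$.

It remains to pass to finite matrices. The section of $S_\infty$ with indices $1,\dots,m$ is $S(A_{w,m})$, and $A_{w,m}$ agrees with $T$ for $j,k>w$. The $(j,k)$ element of a sweep uses only elements of the preceding iterate whose indices lie between $\min(j,k)-w$ and $\max(j,k)$. Start the finite iteration from the section of an infinite start lying within $\delta/(2w+1)$ of $S_\infty$. Unless a division by zero occurs, the two iterates agree after $n$ sweeps for
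$$nw<j,k\le m. \tag{5.5}$$
For large $m$ this range contains a full period of the band. ∎

From the plain start, an actual breakdown can occur.

**THEOREM 5.3.** Let $\omega=1$ and $\gamma>1+\sqrt2$, and let $w$ be sufficiently large. Then for all large $m$ there is a Toeplitz matrix of size $m$ in $\mathcal A(w,\gamma)$, with unit diagonal, on which Parallel LR with the plain start divides by zero.

**PROOF.** Apply the iteration to the doubly infinite Toeplitz matrix with symbol $1+tb$, where $0\le t\le\eta$. The iterates have symbols $d_n+2\operatorname{Re}g_n$, where $g_n$ is a polynomial of degree at most $w$ and $g_n(0)=0$. On the unit circle,
$$d_{n+1}+2\operatorname{Re}g_{n+1}=1+tb-\frac{|g_n|^2}{d_n},\qquad d_0=1,\quad g_0=t\beta. \tag{5.6}$$

Take $t=\eta$ and suppose that all $d_n$ are positive. Averaging (5.6) over the circle shows that $d_n\le1$ and that the mean of $|g_n|^2$ is less than one. By the Cauchy–Schwarz inequality, $x_n=|g_n(\zeta)|\le\sqrt w$.

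On the other hand, (5.1) and (5.6) give $2\operatorname{Re}g_{n+1}(\zeta)\le1-x_n^2$. Hence
$$x_{n+1}\ge\tfrac12(x_n^2-1),\qquad x_0=\gamma+O(\eta)>1+\sqrt2.$$
This forces $x_n\to\infty$, a contradiction. So there is a first $n$ with $d_n\le0$.

At $t=0$ all pivots equal one. The set of $t$ for which $d_0,\dots,d_n$ are all defined and positive is relatively open in $[0,\eta]$, and it omits $\eta$. Let $t_*$ be the least point outside it. At $t_*$, the first pivot which is not positive is defined and is a limit of positive values. It is therefore zero.

By the dependence argument leading to (5.5), every large section of the matrix with symbol $1+t_*b$ either meets this zero pivot or breaks down earlier. ∎

## 6. COMPARISON OF PARALLEL ALGORITHMS

Fix $w$ and $\kappa$, and consider the symmetric matrices of all sizes and of bandwidth $w$ which satisfy (2.1). We call an iteration *uniform* on this class in the following cases.

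1. Parallel LR is uniform if there are $\delta>0$ and $\epsilon_n\to0$ such that, throughout the class, every start with $\|X^{(0)}-S\|\le\delta$ gives well-defined iterates with $\|X^{(n)}-S\|\le\epsilon_n$.
2. Substitution is uniform if $\sup\|(I-\omega R)^n\|\to0$, the supremum being over the class.
3. Polynomial substitution is uniform if some polynomial $\psi$ with $\psi(0)=1$ satisfies $\sup\|\psi(R)\|<1$.

In the third case $\psi(R)$ is the error matrix of one cycle of an accelerated iteration. Since $D^{-1}L=D^{-1}R^TD$, forward and backward substitution need not be distinguished.

The *critical condition number* of an iteration is the supremum of the $\kappa$ for which it is uniform.

**THEOREM 6.1.** Let $0<\omega<2$ be fixed. Then, as $w\to\infty$, the critical condition numbers of Parallel LR and of substitution both have the form
$$1+\frac{2\pi\arccos(\omega/2)+o(1)}{\ln w}.$$
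For $\omega=1$ the constant is $2\pi^2/3$. If $\omega>0$ may be chosen to suit the class, the constant is $\pi^2$.

**PROOF.** For $0<\gamma\le\pi$, we have $\rho<1$ exactly when $\gamma<\arccos(\omega/2)$. For such $\gamma$ and large $w$, both iterations are uniform on $\mathcal A(w,\gamma)$, by (3.4) and Theorem 4.3.

If $\arccos(\omega/2)<\gamma\le\pi$, then $|\lambda|>1$ for large $w$. By (5.4) and Theorem 5.2, neither iteration is uniform. The classes increase with $\gamma$, and $(\kappa-1)\ln w\to2\pi\gamma$. This proves the first assertion.

For $\gamma<\pi/2$, the choice $\omega=\cos\gamma$ minimizes $\rho$ and gives $\rho=\sin\gamma<1$. For $\pi/2<\gamma\le\pi$ and large $w$, (5.2) gives $\operatorname{Re}r(\zeta)<0$. Then $|\lambda|>1$ for every $\omega>0$. ∎

**THEOREM 6.2.** Let $\gamma<\pi$. Then there is a real polynomial $\psi$, depending only on $\gamma$, such that $\psi(0)=1$ and
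$$\|\psi(R)\|\le1/2$$
throughout $\mathcal A(w,\gamma)$ for all large $w$.

Let $\gamma>\pi$ and let $w$ be large. Then on the model problem every polynomial of degree $n\le m/w$ with $\psi(0)=1$ satisfies
$$\|\psi(R)\|\ge(1-nw/m)^{1/2}.$$
Hence the critical condition number of polynomial substitution is $1+(2\pi^2+o(1))/\ln w$.

**PROOF.** If $\gamma<\pi$, the arc $\Gamma$ has connected complement and does not contain zero. By Runge's theorem there is a polynomial $g$ with $|z^{-1}-g(z)|\le1/4$ on $\Gamma$. Averaging $g(z)$ with $\overline{g(\bar z)}$ makes its coefficients real. Let $\psi=1-zg$. For the matrix $Q$ of Theorem 3.2, $\|\psi(Q)\|\le1/4$. Hence $\|\psi(R)\|\le1/4+O(\eta)$.

If $\gamma>\pi$, then by (5.2) and continuity there is $0<t_1<1$ with $\operatorname{Im}\ln r(t_1\zeta)=\pi$. The path $r(t\zeta)$, $0\le t\le t_1$, avoids zero and runs from $1$ to a negative real number. Together with its conjugate $r(t\bar\zeta)$, it forms a closed curve winding once about zero.

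Zero therefore lies in a bounded component of the complement of this curve. By the maximum principle, $|\psi|\ge|\psi(0)|=1$ at some point of the curve. Now apply (5.3). ∎

The results are collected in Table 6.1, where $\kappa_w$ denotes the critical condition number. The limiting convergence factors are upper bounds by Theorem 4.4, and they are attained by the substitutions by (5.4).

**Table 6.1. Limits for Large Bandwidth**

| Iteration | Convergence factor | Critical $\gamma$ | $\lim(\kappa_w-1)\ln w$ |
|---|---|---|---|
| Parallel Gauss, $\omega=1$, warm or ramp start | $2\sin(\gamma/2)$ | $\pi/3$ | $2\pi^2/3$ |
| Parallel Gauss, $\omega=\cos\gamma$, warm or ramp start | $\sin\gamma$ | $\pi/2$ | $\pi^2$ |
| Polynomial substitution, exact factors | not determined | $\pi$ | $2\pi^2$ |

We draw three conclusions about the worst case for large bandwidth.

1. With a warm or ramp start, the nonlinear factorization has the same threshold as the linear substitutions, to leading order.
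2. The best relaxation is an under-relaxation. It enlarges the admissible value of $\kappa-1$ by one half.
3. The additive splitting $u^{(n)}=v-Bu^{(n-1)}$ reduces the error by the factor $\eta$ for every $w$ and $\kappa$. The advantage of multiplicative splitting which Traub found on his tridiagonal model is therefore reversed on these classes.

## 7. EXAMPLES WITH SMALL BANDWIDTH

**Tridiagonal matrices.** Let $w=\omega=1$, and let $\kappa$ in (2.1) be arbitrary. We use a decay argument of the type given by Demko, Moss and Smith [84].

The only nonzero diagonal of $(-E)^n$ is the $n$th superdiagonal of
$$R^{-1}=A^{-1}L=\sum_{k\ge0}(-B)^kL.$$
The terms with $k<n$ vanish on that diagonal. By (2.2),
$$\|E^n\|\le\kappa\eta^n.$$

With the plain start, only the diagonal elements $d_j^{(n)}$ of $X^{(n)}$ change. Let $d_j$ be the true pivots and $e_j$ the superdiagonal elements of $E$. We have $d_j^{(0)}\ge d_j$ and $d_1^{(n)}=d_1$. By induction,
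$$0\le d_j^{(n)}-d_j=\frac{a_{j-1,j}^2\,(d_{j-1}^{(n-1)}-d_{j-1})}{d_{j-1}\,d_{j-1}^{(n-1)}}\le e_{j-1}^2\,(d_{j-1}^{(n-1)}-d_{j-1}).$$
Hence
$$\|X^{(n)}-S\|\le\|E^n\|^2\|A-S\|\le\kappa^2\eta^{2n}\|A-S\|.$$
For tridiagonal matrices, then, every bound on the condition number gives convergence independent of $m$.

**Pentadiagonal matrices.** Let $w=2$ and $\omega=1$. The construction $A=d\,r(J)^Tr(J)$ and the bound (5.3) apply to any real quadratic $r=1+r_1z+r_2z^2$ with no zeros in $|z|\le1$.

Take $r=1+\frac23z+\frac13z^2$, whose zeros have modulus $\sqrt3$. Then
$$|r(e^{i\theta})|^2=\tfrac89+\tfrac{16}9\cos\theta+\tfrac43\cos^2\theta$$
ranges from $8/27$ to $4$, so the condition number is at most $27/2$. Since $r(1)=2$, (5.3) gives $\|E^n\|\ge1/\sqrt2$ for $n\le m/4$. The substitutions can therefore need a number of sweeps proportional to $m$.

For the factorization, consider doubly infinite symmetric Toeplitz iterates with diagonals $(x_0,x_1,x_2)$. If the matrix has diagonals $(a_0,a_1,a_2)$, a sweep is
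$$(x_0,x_1,x_2)\mapsto\Bigl(a_0-\frac{x_1^2+x_2^2}{x_0},\ a_1-\frac{x_1x_2}{x_0},\ a_2\Bigr).$$
At the fixed point $d(1,r_1,r_2)$, the derivative has one zero eigenvalue, and the product of the other two is $r_2(r_1^2-r_2^2)$.

Take $r=1+\frac32z+\frac23z^2$, whose zeros have modulus $\sqrt{3/2}$. The product is $65/54>1$, so the fixed point is unstable. The last two paragraphs of the proof of Theorem 5.2 show that Parallel LR is not uniform on these matrices, although their condition numbers are bounded independently of $m$.

## BIBLIOGRAPHY

Angelos, Cowen and Narayan [92] Angelos, J. R., Cowen, C. C. and Narayan, S. K., Triangular Truncation and Finding the Norm of a Hadamard Multiplier. Linear Algebra Appl., 170 (1992), 117–135.

Anzt, Chow and Dongarra [15] Anzt, H., Chow, E. and Dongarra, J., Iterative Sparse Triangular Solves for Preconditioning. Euro-Par 2015, Springer, 650–661.

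Arveson [75] Arveson, W., Interpolation Problems in Nest Algebras. J. Functional Analysis, 20 (1975), 208–233.

Boffi, Lu and Pavarino [21] Boffi, D., Lu, Z. and Pavarino, L. F., Iterative ILU Preconditioners for Linear Systems and Eigenproblems. J. Comput. Math., 39 (2021), 633–654.

Chow and Patel [15] Chow, E. and Patel, A., Fine-Grained Parallel Incomplete LU Factorization. SIAM J. Sci. Comput., 37 (2015), C169–C193.

Dargaville and Pain [26] Dargaville, S. and Pain, C. C., A Comparison of Parallel Iterative Methods for ILU Triangular Solves. arXiv:2611.00552, 2026.

Demko, Moss and Smith [84] Demko, S., Moss, W. F. and Smith, P. W., Decay Rates for Inverses of Band Matrices. Math. Comp., 43 (1984), 491–499.

Drmač, Omladič and Veselić [94] Drmač, Z., Omladič, M. and Veselić, K., On the Perturbation of the Cholesky Factorization. SIAM J. Matrix Anal. Appl., 15 (1994), 1319–1332.

Edelman and Mascarenhas [95] Edelman, A. and Mascarenhas, W. F., On Parlett's Matrix Norm Inequality for the Cholesky Decomposition. Numer. Linear Algebra Appl., 2 (1995), 243–250.

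Gohberg and Krein [70] Gohberg, I. C. and Krein, M. G., Theory and Applications of Volterra Operators in Hilbert Space, American Mathematical Society, 1970.

Heller, Stevenson and Traub [76] Heller, D. E., Stevenson, D. K. and Traub, J. F., Accelerated Iterative Methods for the Solution of Tridiagonal Systems on Parallel Computers. JACM, 23 (1976), 636–654.

Landau [1913] Landau, E., Abschätzung der Koeffizientensumme einer Potenzreihe. Arch. Math. Phys. (3), 21 (1913), 42–50, 250–255.

Oswald [94] Oswald, P., On the Convergence Rate of SOR: A Worst Case Estimate. Computing, 52 (1994), 245–255.

Reichel and Trefethen [92] Reichel, L. and Trefethen, L. N., Eigenvalues and Pseudo-eigenvalues of Toeplitz Matrices. Linear Algebra Appl., 162–164 (1992), 153–185.

Traub [73] Traub, J. F., Iterative Solution of Tridiagonal Systems on Parallel or Vector Computers. In Complexity of Sequential and Parallel Numerical Algorithms, Academic Press, 1973.
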